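# Validation over a continuum of penalty parameters under uniform entropy: an oracle inequality and the worst-case threshold for convex penalties

Claude

*Autonomous unpublished manuscript*

## Definitions

A training set $T$ and a validation set $V$ each contain $n$ observations
$$y_i=g^*(x_i)+\epsilon_i,\qquad g^*\in\mathcal G .$$
For $S\in\{T,V\}$, write $(f,f')_S=\frac1n\sum_{i\in S}f(x_i)f'(x_i)$ and $\|f\|_S^2=(f,f)_S$. Given a penalty $I:\mathcal G\to[0,\infty)$ and a set $\Lambda\subset(0,\infty)$, let
$$\hat g_\lambda\in\arg\min_{g\in\mathcal G}\ \|y-g\|_T^2+\lambda^2I^v(g),\qquad \hat\lambda\in\arg\min_{\lambda\in\Lambda}\|y-\hat g_\lambda\|_V^2 .$$
We take the existence of these minimizers and measurability for granted. Ties in $\hat g_\lambda$ may be broken by any rule that uses only the training data. Put
$$h_\lambda=\hat g_\lambda-g^*,\qquad \hat h=h_{\hat\lambda},\qquad \mathrm{OPT}=\inf_{\lambda\in\Lambda}\|h_\lambda\|_V,\qquad I^*=I(g^*)>0 .$$

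With $\alpha\in(0,2)$ the entropy exponent below, define
$$L=\log n,\qquad r_n=n^{-1/(2+\alpha)},\qquad \kappa=\min(1,1/\alpha),$$
$$\rho(g)=I(g)+I^*,\qquad u(g)=\rho(g)^\alpha/n,\qquad w(g)=L^2u(g)^{\kappa/2}.$$
The values of the last three at $\hat g_{\hat\lambda}$ are $\hat\rho,\hat u,\hat w$. We often use
$$\kappa/2>1/(2+\alpha)\qquad\text{and}\qquad u(g)\ge c/n. \tag{1}$$

The function $f$ clipped to $[-B,B]$ is $[f]_B$. Constants $c,C>0$ may change from line to line. They depend only on the constants in the assumptions and on upper and lower bounds for $I^*$. Throughout, $n$ is sufficiently large, and *with high probability* means with probability at least $1-C/n$.

## Assumptions

A1 and A2 are always in force.

**A1.** The $2n$ covariates are i.i.d. from an arbitrary distribution $P$. Given the covariates, the errors are independent and $Ee^{s\epsilon_i}\le e^{\sigma^2s^2/2}$ for all $s\in\mathbb R$, where $\sigma\ge1$.

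**A2.** We have $v>2\alpha/(2+\alpha)$, and the class $\mathcal G'=\{(g-g^*)/\rho(g):g\in\mathcal G\}$ satisfies
$$\sup_{f\in\mathcal G'}\|f\|_\infty\le K,\qquad H(\delta,\mathcal G',Q)\le A\delta^{-\alpha}$$
for every $\delta>0$ and every empirical measure $Q$. Here $H$ is the logarithm of the $L_2(Q)$ covering number.

A3 and A4 are used only where stated.

**A3.** At least one of the following holds.

- (a) Every set $\{g\in\mathcal G:I(g)\le s\}$ is convex.
- (b) $\Lambda\subset(0,n]$, and given the covariates each training error has a density bounded by $n$.

**A4.** $\Lambda$ contains a value $\tilde\lambda$ with $\tilde\lambda/r_n$ between two fixed positive constants.

**Note on earlier work.** Result 2 of the source manuscript gives $\|\hat h\|_V=O_p(n^{-1/(2+\alpha+\xi)})$ for each $\xi>0$. It needs the extra condition
$$I^v(\hat g_\lambda)\le M\left(\|\hat g_\lambda\|_T^2+\|\hat g_\lambda\|_V^2\right)+M_0\quad\text{for all }\lambda\in\Lambda, \tag{2}$$
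which it does not manage to verify for its Sobolev example. The source states its entropy bound for an unspecified $P_n$. In A2 we read it as holding for all sample sizes and designs, and we use it on subsets of the sample.

Finite grids $\Lambda$ are well understood (Wegkamp 2003; van der Vaart, Dudoit and van der Laan 2006; Chaudhuri and Chatterjee 2022). For a continuum, Lecué and Mitchell (2012) require control of the complexity of the family of fits. The closest work is Feng and Simon (2020). With $J$ parameters, they obtain $\mathrm{OPT}+O_p(\sqrt{J\log n/n})$, provided the predictions are Lipschitz in $\lambda$ and both the Lipschitz constant and the range of $\lambda$ are polynomial in $n$. Where that hypothesis holds, their remainder is smaller than ours.

We assume neither (2) nor any continuity in $\lambda$.

- Under A3, Result 1 is an oracle inequality with leading constant one.
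- For convex penalties and $v\ge1$, Results 2 and 3 locate the exponent of $\lambda_{\min}$ at which validation over $[\lambda_{\min},\infty)$ stops attaining $r_n$ in the worst case. They also give the worst-case rate beyond that point, up to logarithms.
- For norms with the bump structure of Sobolev and total variation balls, and nondegenerate noise, Result 4 gives the rate $r_n$ over a much longer range.

## Result 1: An oracle inequality for general $\Lambda$ and general $X_T,X_V$

Suppose A3 holds. Then with high probability
$$\|\hat g_{\hat\lambda}-g^*\|_V\le\inf_{\lambda\in\Lambda}\|\hat g_\lambda-g^*\|_V+C(\log n)^2\left(\frac{\big(I(\hat g_{\hat\lambda})+I(g^*)\big)^\alpha}{n}\right)^{\kappa/2}. \tag{3}$$
Without A3 we still have, with high probability,
$$\|\hat h\|_V\le C\left(\mathrm{OPT}+\hat u^{1/(2+\alpha)}\right). \tag{4}$$

**Proof:** Choose $\lambda_0$, using only the training data and the validation covariates, so that $e_0=\|h_{\lambda_0}\|_V\le\mathrm{OPT}+1/n$. Let $e=\|\hat h\|_V$. With high probability $|(\epsilon,h_{\lambda_0})_V|\le Ce_0\sqrt{L/n}$. Since $\|\epsilon-\hat h\|_V\le\|\epsilon-h_{\lambda_0}\|_V$, we get
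$$e\le e_0+2\|\epsilon\|_V, \tag{5}$$
$$e^2\le e_0^2+2|(\epsilon,\hat h)_V|+Ce_0\sqrt{L/n}. \tag{6}$$

**Case 1: $\hat u>1$.** By Lemma 1, $\|\epsilon\|_V\le C$, so (5) gives both claims.

**Case 2: $\hat u\le1$.** Inserting (13) from Lemma 1 into (6) gives (4). Under A3 we use Lemma 5 instead. By (1), $\sqrt{L/n}\le C\hat w$, so
$$e^2\le e_0^2+2C\hat w(e+e_0+\hat w).$$
This is the same as $(e-C\hat w)^2\le(e_0+C\hat w)^2+2C\hat w^2$, which gives (3). ∎

**Note:** Suppose (2) and A4 hold and $g^*\in L_2(P)$. Then $\|\hat h\|_T\le C$ by (16), and $\|\hat h\|_V\le C$ by (5) and Lemma 6. Hence $\hat\rho=O_p(1)$, and (4) gives the source's Result 2 with $\xi=0$.

Under A3, (3) says more. The cost of tuning is $O_p(L^2n^{-\kappa/2})$, which is polynomially smaller than $r_n$. It is nearly parametric when $\alpha\le1$.

## Result 2: The rate in terms of $\lambda_{\min}$

Suppose A3 and A4 hold, $v\ge1$, and $\Lambda\subset[\lambda_{\min},\infty)$ with $\lambda_{\min}>0$. Let
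$$\theta=\frac12+\frac{\kappa(2-\alpha)}4,\qquad U=\min\left\{1,\ \big(\lambda_{\min}^2n^{v/\alpha}\big)^{-\alpha/(v-\alpha\theta)}\right\}.$$
Here $\alpha\theta<1\le v$. Then with high probability
$$\|\hat h\|_V\le\mathrm{OPT}+Cr_n/L+L^CU^{\kappa/2},\qquad \mathrm{OPT}\le Cr_n .$$

In particular, let $\lambda_{\min}^2=n^{-\gamma}$ for a fixed $\gamma$ below
$$\gamma^*=\frac{2+(2\kappa-1)(v-\alpha/2)}{2+\alpha}.$$
Then $\|\hat h\|_V\le\mathrm{OPT}+o(r_n)$ with high probability. The exponent $\gamma^*$ is strictly larger than the exponent $2/(2+\alpha)$ of $\tilde\lambda^2$.

**Proof:** The bound on OPT is Lemma 6. If $U=1$, the other bound follows from (5), so let $U<1$.

**Case 1: $\hat w\le r_n/L$.** Apply (3).

**Case 2: $\hat w>r_n/L$.** By (1) this forces $\hat\rho\ge3I^*$, so $I^v(\hat g_{\hat\lambda})-I^v(g^*)\ge c\hat\rho^v$. Let
$$\Gamma=\|\epsilon\|_T^2-\|y-\hat g_{\hat\lambda}\|_T^2 \tag{7}$$
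be the reduction in training error relative to $g^*$. Comparing the training criterion at $\hat g_{\hat\lambda}$ and at $g^*$ gives
$$c\lambda_{\min}^2(n\hat u)^{v/\alpha}\le\Gamma .$$

We claim that $\Gamma\le CL^4\hat u^\theta$. If $\hat u>1$, this holds because $\Gamma\le\|\epsilon\|_T^2\le C$. If $\hat u\le1$, then (3) gives
$$\|\hat h\|_V+\hat w\le CL\hat w=CL^3\hat u^{\kappa/2}.$$
Lemma 7 and $n^{-1/2}\le C\hat u^{1/2}$ then give
$$\Gamma\le CL^3\hat u^{\theta}+CL^{7/2}\hat u^{(1+\kappa)/2}\le CL^4\hat u^\theta .$$

It follows that $\hat u^{v/\alpha-\theta}\le CL^4/(\lambda_{\min}^2n^{v/\alpha})$. Thus $\hat u\le L^CU$, and (3) gives the bound.

Finally, for $\gamma\le v/\alpha$ we have
$$U^{\kappa/2}=n^{-\frac{\kappa(v-\alpha\gamma)}{2(v-\alpha\theta)}}. \tag{8}$$
This increases with $\gamma$ and equals $r_n$ at $\gamma=\gamma^*$. ∎

## Result 3: A matching lower bound for a norm penalty

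Fix $0<\alpha<2$ and $v\ge1$. There are $A,c>0$, depending only on $\alpha$ and $v$, with the following property. For all large $n$ and every $0<\lambda_{\min}\le n^{-\gamma^*/2}$, there is a problem in which

- $\mathcal G$ is a finite-dimensional linear space and $I$ is a norm;
- the errors are i.i.d. $N(0,1)$ and $1\le I^*\le2$;
- A1 and A2 hold with $K=1$;

and, for $\Lambda=[\lambda_{\min},\infty)$, with probability $1-o(1)$ every $\hat g_\lambda$ is unique and every validation minimizer satisfies
$$\|\hat g_{\hat\lambda}-g^*\|_V\ge cU^{\kappa/2}.$$

The problem depends on $n$ and $\lambda_{\min}$, so this is a statement about the worst case. Together with Result 2, it gives the following picture for convex penalties and $\Lambda=[n^{-\gamma/2},\infty)$.

| Range of $\gamma$ | Worst-case error |
|---|---|
| $2/(2+\alpha)\le\gamma<\gamma^*$ | $\mathrm{OPT}+o(r_n)$ |
| $\gamma^*\le\gamma<v/\alpha$ | the rate (8), up to logarithms |
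| $\gamma\ge v/\alpha$ | of constant order |

Regularization paths of exponential length are known from Gärtner, Jaggi and Maria (2012) and Mairal and Yu (2012). Below, such a path tries every sign pattern on the points that the training set misses.

**Proof:** Let $\eta=1/1280$ and $u=c_1U$, where $c_1\in(0,1)$ is fixed in Step 4. Set
$$R=(nu)^{1/\alpha},\qquad t=\eta u^{\kappa/2},\qquad D=\lceil nu^{1-\alpha\kappa/2}\rceil,$$
$$(m,\beta)=\begin{cases}(\lceil nu\rceil,\ \eta)&\alpha\le1,\\ (n,\ \eta u^{1/\alpha})&\alpha>1.\end{cases}$$
Since $U^{\kappa/2}\ge r_n$, (1) shows that $R,D,m\to\infty$. Also $D,m\le n$, and
$$t\le\eta\sqrt{D/n},\qquad t\sqrt{D/n}\ge\eta u^\theta,\qquad \beta\le\eta,\qquad \beta m/n\ge\eta u^\kappa\ge cr_n^2. \tag{9}$$

The covariate space has three parts:

- a set $\mathcal A$ of $D$ points, each of mass $1/(4D)$;
- a set $\mathcal B$ of $m$ points, each of mass $1/(4n)$;
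- a point $0$ that carries the remaining mass.

Let $\mathcal G$ consist of all functions on this space, and let $g^*$ be the indicator of $0$.

**Step 1: The norm.** Start from
$$N(g)=\max\left\{|g(0)|,\ \frac Rt\max_{j\in\mathcal A}|g(j)|,\ \frac R\beta\max_{k\in\mathcal B}|g(k)|\right\}.$$
Choose an odd $C^2$ curve $\phi:[-1,1]\to[-1,1]^{\mathcal B}$ that visits every vertex of the cube on the interval $[1.2/R,1.8/R]$. On the convex cone $\{(s,g):s>0,\ N(g)\le s\}$, define
$$\Psi(s,g)=\sum_{j\in\mathcal A}|g(j)|+\sum_{k\in\mathcal B}\frac{M_1g(0)^2}{s}+\sum_{k\in\mathcal B}\left|g(k)-\frac{\beta s}R\,\phi_k\!\left(\frac{g(0)}s\right)\right|.$$
Take $M_1$ so large that all the functions $q_k^\pm(x)=M_1x^2\mp(\beta/R)\phi_k(x)$ are convex. The two terms with index $k$ add up to $\max_\pm\{\pm g(k)+s\,q_k^\pm(g(0)/s)\}$. The perspective of a convex function is convex, so $\Psi$ is convex. It is also positively homogeneous and even in $g$.

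On the cone, $\Psi/s$ is bounded and each term is Lipschitz in $s$, uniformly in $g$. Choose $\varepsilon>0$ so that $\varepsilon\Psi\le n^{-6}s$ and these Lipschitz constants sum to less than $1/\varepsilon$. Then $s+\varepsilon\Psi(s,g)$ is strictly increasing in $s$. Put $I(0)=0$, and for $g\neq0$ put
$$I(g)=\min_{s\ge N(g)}\{s+\varepsilon\Psi(s,g)\}=N(g)+\varepsilon\Psi(N(g),g).$$
Partial minimization preserves convexity, so $I$ is a norm. It satisfies $N\le I\le(1+n^{-6})N$.

Now $\mathcal G'\subset\{N\le1\}$. This set is a product of three cubes, each of the form $[-\ell,\ell]^p$ with $\ell\le1$ and $p\ell^\alpha\le2$. The sup-norm entropy of such a cube is at most
$$p\log\lceil\ell/\delta\rceil\le Cp(\ell/\delta)^\alpha\le C\delta^{-\alpha}.$$
So A2 holds.

**Step 2: A typical sample.** Let $O$ be the set of points that occur in the training set. At a point $x$, let $n_x$ and $n_x'$ be the training and validation counts, $\bar y_x$ the mean training response, and $S_x$ the sum of the validation errors. Call $j\in\mathcal A$ *good* if $n_j,n_j'\ge n/(8D)$ and $|\bar y_j|\ge\sqrt{D/n}$. With probability $1-o(1)$:

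1. $0\in O$, $|\bar y_0-1|\le\sqrt{L/n}$, and $\|y\|_T\le3$.
2. There are at least $c_0D$ good points, for an absolute constant $c_0>0$.
3. $\sum_{k\in\mathcal B}n_k'\le m$, and $G:=\frac1n\sum_{k\in\mathcal B\setminus O}|S_k|\ge m/(80n)$.
4. $2|(\epsilon,h_\lambda1_O)_V|\le\|h_\lambda\|_V^2+CL/n$ for every $\lambda$.

Item 1 holds because the point $0$ has mass at least $1/2$. For items 2 and 3, recall that the events $\{n_x\ge a\}$ at distinct points are negatively correlated. So Chebyshev's inequality applies to the counts below as it would under independence.

For item 2, $En_j=n/(4D)\ge1/4$, and the Paley–Zygmund inequality gives $\Pr(n_j\ge n/(8D))\ge1/20$. Hence at least $D/800$ points meet both count conditions, with probability $1-o(1)$. At most $D/1600$ points have $n_j>1600n/D$. Given the design, the remaining points are good independently, each with probability at least $\Pr(|N(0,1)|\ge40)$.

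For item 3, each sample puts $m/4$ observations in $\mathcal B$ on average, and at most $m/2$ with probability $1-o(1)$. Then $|\mathcal B\setminus O|\ge m/2$. Each point of $\mathcal B\setminus O$ occurs in $V$ with probability at least $1/5$, so with probability $1-o(1)$ at least $m/20$ of them do. Each of these has $|S_k|\ge1/2$ with probability above $0.6$, independently.

For item 4, Lemma 4 covers $\{h_\lambda1_O\}$ by $n^C$ sup-norm balls of radius $1/n$ that are determined by $T$. A union bound over their centers gives
$$|(\epsilon,h_\lambda1_O)_V|\le C\sqrt{L/n}\,\|h_\lambda\|_V+CL/n,$$
and item 4 follows. From now on we work on the event where items 1–4 hold.

**Step 3: The fits.** The criterion is convex, and it is strictly convex in the values on $O$. So those values are unique. Let $s_0=N(\hat g_\lambda1_O)$. If $s_0=0$, then $\hat g_\lambda=0$.

Otherwise the values off $O$, together with $s\ge s_0$, must minimize $s+\varepsilon\Psi$. For fixed $s$, the unique best values make the corresponding absolute values in $\Psi$ vanish, and this choice respects $N\le s$. The terms that remain give a strictly increasing function of $s$, so $s=s_0$. Hence $\hat g_\lambda$ is unique. Writing $z=z(\lambda)=N(\hat g_\lambda)/R$, we have
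$$\hat g_\lambda(j)=0\ \ (j\in\mathcal A\setminus O),\qquad \hat g_\lambda(k)=z\beta\,\phi_k\!\left(\frac{\hat g_\lambda(0)}{zR}\right)\ \ (k\in\mathcal B\setminus O). \tag{10}$$
By uniqueness and the bound $\lambda^2I^v(\hat g_\lambda)\le\|y\|_T^2$, the fit is continuous in $\lambda$ and tends to zero as $\lambda\to\infty$.

Let $g^\circ$ be zero off $O$. On $O$, let it equal the means $\bar y_x$ clipped to the box $\{N\le zR\}$. Then $g^\circ$ minimizes the training error over that box. Moreover $g^\circ/(1+n^{-6})$ has no larger penalty than $\hat g_\lambda$, so it has no smaller training error. The projection inequality and convexity give
$$\|\hat g_\lambda-g^\circ\|_T^2\le\|y-\hat g_\lambda\|_T^2-\|y-g^\circ\|_T^2\le n^{-6}\|y\|_T^2 .$$
Therefore
$$\max_{x\in O}|\hat g_\lambda(x)-g^\circ(x)|\le n^{-2}. \tag{11}$$

**Step 4: $z(\lambda_{\min})>1$.** Suppose not. At each good point, move the fit a distance $t$ toward $\bar y_j$. The new function has $I\le4R$. By (9), the training error falls by at least
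$$c_0D\cdot\frac1{8D}\cdot t\left(2\sqrt{D/n}-3t\right)\ge\frac{c_0\eta}8u^\theta .$$
By the definition of $U$, the penalty term rises by at most
$$\lambda_{\min}^2(4R)^v\le4^vc_1^{v/\alpha-\theta}u^\theta .$$
For $c_1$ small enough, this contradicts optimality.

**Step 5: The selected fit.** Let $\Delta(\lambda)=\|y-\hat g_\lambda\|_V^2-\|\epsilon\|_V^2$. Item 4 and (10) give
$$-\frac{CL}n\ \le\ \Delta(\lambda)+\frac2n\sum_{k\in\mathcal B\setminus O}S_k\,\hat g_\lambda(k)\ \le\ 2\|h_\lambda\|_V^2+\frac{CL}n .$$

By Step 4 and continuity, there is an interval of $\lambda$ on which $z$ goes from $1$ to $1/2$ while staying in $[1/2,1]$. On it, (11) gives $|\hat g_\lambda(0)-1|\le2\sqrt{L/n}$. So $\hat g_\lambda(0)/(zR)$ passes through all of $[1.2/R,1.8/R]$.

At some $\lambda'$ in this interval, the curve $\phi$ is therefore at a vertex that matches the sign of $S_k$ for every $k\in\mathcal B\setminus O$. By (9) and item 3, both $2t^2$ and $2\beta^2m/n$ are at most $\beta G/8$, and $L/n=o(\beta G)$. Hence
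$$\Delta(\lambda')\le-\beta G+2t^2+2\beta^2m/n+CL/n\le-\beta G/2 .$$

On the other hand, $\Delta(\lambda)\ge-2z(\lambda)\beta G-CL/n$ for every $\lambda$. So the minimum of $\Delta$ is attained, and every minimizer has $z(\hat\lambda)\ge1/5$. By (11), $|\hat g_{\hat\lambda}(j)|\ge t/6$ at every good point. Thus
$$\|\hat h\|_V^2\ge\frac{c_0}8\cdot\frac{t^2}{36}\ge cU^\kappa .\qquad∎$$

**Note:** Take $\gamma^*<\gamma<v/\alpha$ in this example. The error exceeds OPT by at least $cU^{\kappa/2}$, while the proof of Result 2 gives $\hat u\le L^CU$. So the exponent $\kappa/2$ in (3) cannot be increased, for any $\alpha$.

## Result 4: A longer range of $\lambda$ for norms with many bumps

Suppose A4 holds, $\mathcal G$ is a linear space and $I$ is a norm. Suppose there is $c_*>0$ such that the errors have conditional variance at least $c_*$. Suppose also that for each $m\ge1$ there are disjointly supported $\varphi_1,\dots,\varphi_m\in\mathcal G$ with
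$$\|\varphi_j\|_\infty\le1,\qquad P(|\varphi_j|\ge1/2)\ge\frac{c_*}m,\qquad I\Big(\sum_j\pm\varphi_j\Big)\le\frac{m^{1/\alpha}}{c_*}\ \text{ for all signs.}$$

Then there is $q=q(\alpha,v)$ such that, if $\lambda^2\ge(\log n)^qn^{-v/\alpha}$ for all $\lambda\in\Lambda$, with high probability
$$I(\hat g_{\hat\lambda})\le C,\qquad \|\hat g_{\hat\lambda}-g^*\|_V\le\mathrm{OPT}+C(\log n)^2n^{-\kappa/2}\le Cn^{-1/(2+\alpha)}.$$

So the bound on the selected penalty, which the source obtains by assuming (2), is now a conclusion. The proof bounds the error of a least squares fit from below through its reduction in training error, as in Chatterjee (2014).

**Proof:** We first show that, with high probability,
$$Z_m:=\sum_{j=1}^m|(\epsilon,\varphi_j)_T|\ge c\sqrt{m/n}\qquad\text{for all }L^2\le m\le n/L^2 .$$
By the Chernoff bound, every set $\{|\varphi_j|\ge1/2\}$ contains at least $c_*n/(2m)$ training points, except with probability $n^2e^{-cL^2}$.

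Given such a design, the $m$ sums $n(\epsilon,\varphi_j)_T$ are independent. Each has variance at least $cn/m$ and fourth moment at most $C$ times its squared variance. By the Paley–Zygmund inequality, each exceeds $c\sqrt{n/m}$ in absolute value with probability at least $c$. By Hoeffding's inequality, a constant fraction of them do, except with probability $e^{-cm}$. A union bound over $m$ proves the claim.

Next, comparison with $g^*$ gives $I^v(\hat g_{\hat\lambda})\le I^v(g^*)+\|\epsilon\|_T^2/\hat\lambda^2$. Hence $\hat u\le CL^{-q\alpha/v}$. Put $r=\hat u^{1/(2+\alpha)}$. By (1), we can fix $q$ so large that $\hat w\le r/L$ and that $m=\lceil nr^2\rceil$ lies in $[L^2,n/L^2]$.

A3(a) holds, so by (3) and Lemma 6 it suffices to show $\hat\rho\le C$.

**Case 1: $\hat\rho\le4I^*$.** There is nothing to prove.

**Case 2: $\hat\rho>4I^*$.** For a small constant $a>0$, let
$$f=ar\sum_j\operatorname{sign}\big((\epsilon,\varphi_j)_T\big)\varphi_j,$$
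with $\operatorname{sign}(0)=1$. Since $r(nr^2)^{1/\alpha}=\hat\rho$, we have $I(f)\le Ca\hat\rho\le\hat\rho/2$. Hence $I(g^*+f)\le I(\hat g_{\hat\lambda})$, and the training error of $g^*+f$ is no smaller than that of $\hat g_{\hat\lambda}$. With $\Gamma$ as in (7) and $a$ small enough,
$$\Gamma\ge2(\epsilon,f)_T-\|f\|_T^2\ge2arZ_m-a^2r^2\ge cr^2 .$$

Let $\delta=\|\hat h\|_V+\hat w$. Lemma 7 and $\sqrt{L/n}\le r$ give
$$\Gamma\le Cr^2\left\{(\delta/r)^{1-\alpha/2}+\delta/r\right\},$$
so $\delta\ge cr$. But (3) and Lemma 6 give $\delta\le Cr_n+Cr/L$. Therefore $r\le Cr_n$, which says $\hat\rho\le C$. ∎

## Lemmas

Let $b=2\sigma\sqrt L$ and $\mathcal H_R=\{g-g^*:\rho(g)\le R\}$. Every element of $\mathcal H_R$ is $sf$ with $0\le s\le R$ and $f\in\mathcal G'$. Covering $s$ and $f$ separately gives, for $\delta<KR$ and every empirical measure $Q$,
$$H(\delta,\mathcal H_R,Q)\le A(2R/\delta)^\alpha+\log(1+2KR/\delta)\le C(R/\delta)^\alpha .$$
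For $\delta\ge KR$ the entropy is zero. The bound $C(R/\delta)^\alpha$ also holds after clipping, and for the differences $\mathcal H_R-\mathcal H_R$.

Let $R(g)$ be the smallest number $2^kI^*$, $k\ge1$, that is at least $\rho(g)$. Then $R(g)\le2\rho(g)$. On $\{u(g)\le1\}$ it takes $O(L)$ values.

### Lemma 1:

With high probability, $\max_i|\epsilon_i|\le b$ and $\|\epsilon\|_T+\|\epsilon\|_V\le C$, and the following holds. Let $S\in\{T,V\}$, let $u(g)\le1$, and let $f$ be $g-g^*$ or $[g-g^*]_b$. With $\delta=\max(\|f\|_S,1/n)$,
$$|(\epsilon,f)_S|\le C\left(u(g)^{1/2}\delta^{1-\alpha/2}+\delta\sqrt{L/n}\right), \tag{12}$$
$$2|(\epsilon,f)_S|\le\tfrac12\|f\|_S^2+Cu(g)^{2/(2+\alpha)}. \tag{13}$$

**Proof:** The first two claims follow from a union bound and Bernstein's inequality.

Condition on the covariates. We use the tail form of Dudley's inequality (Vershynin 2018, Theorem 8.1.6). For a class $\mathcal F$ in the $\|\cdot\|_S$-ball of radius $\delta$ about zero, and $x\ge1$, it gives
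$$\sqrt n\sup_{f\in\mathcal F}|(\epsilon,f)_S|\le C\left(\int_0^{2\delta}\sqrt{H(s,\mathcal F,\|\cdot\|_S)}\,ds+x\delta\right)$$
with probability at least $1-2e^{-x^2}$. For a subset of $\mathcal H_R$ or of its clipped version, the integral is at most $CR^{\alpha/2}\delta^{1-\alpha/2}$.

Take $x=\sqrt{2L}$. A union bound over the $O(L)$ values of $R(g)$ and the $O(L)$ dyadic radii in $[1/n,Cn^{1/\alpha}]$ gives (12). Young's inequality and (1) give (13). ∎

### Lemma 2:

A *partial labeling* gives the label $0$ or $1$ to some of the indices $1,\dots,2n$. A family $\mathcal P$ of partial labelings *shatters* a set if every full labeling of that set is the restriction of a member of $\mathcal P$.

Suppose $\mathcal P$ shatters no set of more than $d$ indices. Then there is a family of at most $\exp(CdL^2)$ full labelings that contains an extension of each member of $\mathcal P$.

**Proof:** The statement and this argument are due to Alon, Hanneke, Holzman and Moran (2021).

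Let $s(\mathcal P)\le(2n+1)^d$ be the number of shattered sets. The empty set counts when $\mathcal P$ is nonempty. Let $\mathcal P_{i,a}$ consist of the members that give index $i$ the label $a$. A set shattered by either $\mathcal P_{i,0}$ or $\mathcal P_{i,1}$ omits $i$ and is shattered by $\mathcal P$. If it is shattered by both, its union with $\{i\}$ is shattered by $\mathcal P$ too. Hence
$$s(\mathcal P_{i,0})+s(\mathcal P_{i,1})\le s(\mathcal P).$$

Fix a member of $\mathcal P$ and scan the indices in order. At index $i$, write down the label $a$ for which the current family has the larger $s(\mathcal P_{i,a})$, taking $a=0$ in a tie. If the member has the opposite label, correct the entry and replace the current family by $\mathcal P_{i,1-a}$.

Each correction at least halves $s$, and the member always stays in the family. So there are at most $d\log_2(2n+1)$ corrections. The resulting full labeling extends the member and is determined by the positions of the corrections. ∎

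### Lemma 3:

With high probability the following hold for all $g$ with $u(g)\le1$.

(i) If $\rho(g')\le R(g)$ and $|g-g'|\le1/n$ at every training point, then
$$\frac1n\sum_{i\in V}\min\{|g(x_i)-g'(x_i)|,1\}\le CL^3u(g)^\kappa .$$

(ii) For $h=g-g^*$,
$$\|[h]_b\|_V\le C\|[h]_b\|_T+Cw(g),\qquad \|[h]_b\|_T\le C\|[h]_b\|_V+Cw(g). \tag{14}$$

**Proof:** The idea that approximate agreement on a sample carries over to new points, with a margin, is that of Anthony and Bartlett (2000). Aiyer et al. (2026) also apply Lemma 2 to real-valued classes.

Call $t=2^k/n$ a *level* if $k\ge0$ and $t\le b$. We first prove a counting bound. With high probability, for every level $t$, every value $R$ of $R(g)$, and every $f\in\mathcal H_R-\mathcal H_R$,
$$\#\{i\in V:|f(x_i)|\ge2t\}\le3\,\#\{i\in T:|f(x_i)|>t\}+CL^2\left(1+(R/t)^\alpha\right). \tag{15}$$
By symmetry, the same then holds with $T$ and $V$ exchanged.

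Generate the design by drawing $n$ pairs of points and then splitting each pair between $T$ and $V$ with a fair coin. Condition on the pairs. Each $f$ defines a partial labeling, equal to $1$ where $|f|\ge2t$ and to $0$ where $|f|\le t$.

Suppose $d$ indices are shattered, and let $Q$ be their empirical measure. By the Varshamov–Gilbert bound, at least $e^{d/8}$ labelings of these indices differ pairwise in more than $d/4$ places. The corresponding functions are more than $t/2$ apart in $L_2(Q)$. So
$$d/8\le H(t/4,\mathcal H_R-\mathcal H_R,Q)\le C(R/t)^\alpha .$$

Lemma 2 now supplies at most $\exp(CL^2(R/t)^\alpha)$ index sets $W$. For each $f$, one of them satisfies
$$\{|f|\ge2t\}\subset W\subset\{|f|>t\}.$$
For fixed $W$, Hoeffding's inequality for the coins gives, with probability at least $1-e^{-x}$,
$$|W\cap V|-|W\cap T|\le\sqrt{2|W|x}\le|W|/2+x .$$
This implies $|W\cap V|\le3|W\cap T|+2x$. A union bound over $W$, $t$ and $R$ proves (15).

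For (i), let $f=g-g'$ and $u=u(g)$. The training count in (15) is zero at every level. So for $t\le1$, the fraction of $V$ on which $|f|\ge2t$ is at most
$$CL^2\min(1,ut^{-\alpha})\le CL^2u^\kappa t^{-\alpha\kappa}\le CL^2u^\kappa/t .$$
Pointwise,
$$\min(|f|,1)\le\frac2n+4\sum_{t\le1}t\,1\{|f|\ge2t\},$$
where the sum runs over $O(L)$ levels. Averaging over $V$ gives (i).

For (ii), note that $0\in\mathcal H_R$, so (15) applies to $h$. Pointwise,
$$[h]_b^2\le\frac4{n^2}+16\sum_tt^2\,1\{|h|\ge2t\},\qquad \sum_tt^2\,1\{|h|>t\}\le\frac43[h]_b^2 .$$
Multiply (15) by $t^2/n$ and sum over the levels. Since $\alpha<2$, the last term contributes at most $CL^2b^2u\le Cw(g)^2$. ∎

### Lemma 4:

For every $\lambda$,
$$\|y-\hat g_\lambda\|_T\le\|\epsilon\|_T+2KI^*. \tag{16}$$

Under A3, with high probability the set $\{\lambda\in\Lambda:u(\hat g_\lambda)\le1\}$ splits into at most $n^C$ classes, determined by the training data. Two fits in the same class differ by at most $1/n$ at every training point. Under A3(a), all of $\Lambda$ can be split in this way.

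**Proof:** If $I(\hat g_\lambda)\ge I^*$, comparison with $g^*$ gives $\|y-\hat g_\lambda\|_T\le\|\epsilon\|_T$. Otherwise $\|h_\lambda\|_\infty\le2KI^*$. This proves (16).

**Case 1: A3(a) holds.** Label any two fits so that $I(\hat g_\mu)\le I(\hat g_\lambda)$. The fit $\hat g_\lambda$ minimizes the training error over the convex set $\{I\le I(\hat g_\lambda)\}$, which contains $\hat g_\mu$. By the projection inequality,
$$\|\hat g_\lambda-\hat g_\mu\|_T^2\le\|y-\hat g_\mu\|_T^2-\|y-\hat g_\lambda\|_T^2 .$$
By (16) and Lemma 1, all training errors lie in $[0,C]$. Cut this range into intervals of length $n^{-3}$, and classify each $\lambda$ by the interval that contains its training error. The claim follows from $\max_{i\in T}|f(x_i)|\le\sqrt n\|f\|_T$.

**Case 2: A3(b) holds.** The principle that noise shortens a solution path comes from smoothed analysis (Beier and Vöcking 2004; Li and Singer 2018).

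Let $\zeta=1/(4n)$. Fix $i\in T$ and $a\in\zeta\mathbb Z$ with $|a|\le Kn^{1/\alpha}$. Write $h=g-g^*$, and define
$$\mathcal G^\pm=\{g:u(g)\le1,\ \pm(h(x_i)-a)\ge\zeta\}.$$
Discard the pair $(i,a)$ if either set is empty. Condition on the covariates and on all errors except $\epsilon_i$. For $e\in\mathbb R$ and $\tau\in[0,n^2]$, let
$$F^\pm(e,\tau)=\inf_{g\in\mathcal G^\pm}\Big\{\sum_{j\in T\setminus\{i\}}(\epsilon_j-h(x_j))^2+h(x_i)^2-2e(h(x_i)-a)+n\tau I^v(g)\Big\}.$$
At $(e,\tau)=(\epsilon_i,\lambda^2)$, the expression in braces is $n$ times the training criterion, up to a term that does not involve $g$.

The function $F=F^--F^+$ is continuous. It increases in $e$ with slope at least $4\zeta=1/n$, and it is $2n^{1+v/\alpha}$-Lipschitz in $\tau$. So for each $\tau$ it has a unique zero $e^*(\tau)$, and $e^*$ is $2n^{2+v/\alpha}$-Lipschitz.

By Banach's indicatrix formula, $\int\#\{\tau:e^*(\tau)=e\}\,de$ equals the total variation of $e^*$. Since the density of $\epsilon_i$ is at most $n$,
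$$E\,\#\{\tau:F(\epsilon_i,\tau)=0\}\le2n^{5+v/\alpha}.$$
Sum over the polynomially many pairs $(i,a)$ and apply Markov's inequality. With high probability there are at most $n^C$ such zeros in total. Classify $\lambda$ by the zero, or the interval between zeros, that contains $\lambda^2$.

A class given by a zero contains at most one fit. On an interval, each $F(\epsilon_i,\cdot)$ has a constant nonzero sign. A fit in $\mathcal G^+$ forces $F\ge0$, and a fit in $\mathcal G^-$ forces $F\le0$. So the fits of one class never meet both sets. If two of them differed at $x_i$ by more than $4\zeta=1/n$, some $a$ would put one in each set. ∎

### Lemma 5:

Under A3, with high probability every $\lambda\in\Lambda$ with $u(\hat g_\lambda)\le1$ satisfies
$$|(\epsilon,h_\lambda)_V|\le Cw(\hat g_\lambda)\big(\|h_\lambda\|_V+w(\hat g_\lambda)\big).$$

**Proof:** Split the classes of Lemma 4 further by the value of $R(\hat g_\lambda)$. From each class choose one representative $\bar h$ among the functions $h_\lambda$, using only the training data.

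Condition on the training data and the validation covariates. A union bound gives, with high probability,
$$|(\epsilon,[\bar h]_B)_V|\le C\sqrt{L/n}\,\|[\bar h]_B\|_V$$
for all representatives and all powers of two $1\le B\le n^{1+1/\alpha}$.

Take $h=h_\lambda$ with representative $\bar h$, and put $\omega=L^3u(\hat g_\lambda)^\kappa\ge1/n$. Pointwise,
$$|[h]_B-[\bar h]_B|\le2B\min(|h-\bar h|,1),\qquad |h-[h]_B|\le h^2/B .$$
By Lemma 3(i), the difference $[h]_B-[\bar h]_B$ has mean absolute value at most $CB\omega$ on $V$. Its $\|\cdot\|_V$-norm is at most $CB\sqrt\omega$. Using $\max_i|\epsilon_i|\le b$, we obtain
$$\begin{aligned}|(\epsilon,h)_V|&\le\frac{b\|h\|_V^2}B+CbB\omega+C\sqrt{L/n}\left(\|h\|_V+B\sqrt\omega\right)\\&\le C\sqrt L\left(\frac{\|h\|_V^2}B+B\omega+\sqrt\omega\,\|h\|_V\right).\end{aligned}$$

Let $B$ be the smallest power of two that is at least $\max(1,\|h\|_V/\sqrt\omega)$. It lies in the allowed range because $\|h\|_V\le Kn^{1/\alpha}$. The bound becomes $C\sqrt L(\sqrt\omega\|h\|_V+\omega)$. Since $\sqrt{L\omega}=w(\hat g_\lambda)$, the claim follows. ∎

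### Lemma 6:

Under A4, $\mathrm{OPT}\le Cr_n$ with high probability.

**Proof:** The training-set part is the argument of van de Geer (2000, Chapter 10). Let $\tilde g=\hat g_{\tilde\lambda}$ and $h=\tilde g-g^*$. Comparison with $g^*$ gives $I^v(\tilde g)\le Cr_n^{-2}$. Since $v>2\alpha/(2+\alpha)$, this implies $u(\tilde g)\le1$. The same comparison and (13) then give
$$\tfrac12\|h\|_T^2+\tilde\lambda^2I^v(\tilde g)\le Cr_n^2\rho(\tilde g)^{2\alpha/(2+\alpha)}+\tilde\lambda^2I^v(g^*).$$
Using $v>2\alpha/(2+\alpha)$ again, we get $\rho(\tilde g)\le C$ and $\|h\|_T\le Cr_n$. So $\|h\|_\infty\le C\le b$. Now (14) and (1) give
$$\|h\|_V\le Cr_n+CL^2n^{-\kappa/2}\le Cr_n .\qquad∎$$

### Lemma 7:

Let $\Gamma$ be as in (7), and let $\delta=\|\hat h\|_V+\hat w$. With high probability, $\hat u\le1$ implies
$$\Gamma\le C\left(\hat u^{1/2}\delta^{1-\alpha/2}+\delta\sqrt{L/n}\right).$$

**Proof:** Since $|\epsilon_i|\le b$, clipping $\hat h(x_i)$ at $b$ does not move it away from $\epsilon_i$. Hence
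$$\Gamma\le\|\epsilon\|_T^2-\|\epsilon-[\hat h]_b\|_T^2\le2(\epsilon,[\hat h]_b)_T .$$
By (14) and (1), $\max(\|[\hat h]_b\|_T,1/n)\le C\delta$. Apply (12). ∎

## Example 1: Sobolev norms

Let $I$ be any norm equivalent to that of $W^{k,p}([0,1]^d)$. Here $1<p\le\infty$ and $k$ is an integer with $k>\max(d/p,d/2)$. The unit ball is uniformly bounded and has sup-norm entropy $O(\delta^{-d/k})$ (Birman and Solomjak 1967). So A2 holds with $\alpha=d/k$ for every $v\ge1$, and A3(a) holds as well. Results 1 and 2 therefore apply for every design distribution.

Suppose also that $P$ is at least a constant multiple of Lebesgue measure on some subcube. Divide that subcube into $\ell^d$ equal cubes, with $\ell=\lceil m^{1/d}\rceil$. In $m$ of them, place a rescaled copy of a fixed smooth bump of height one. Every signed sum of these bumps has norm at most $C\ell^k\le Cm^{1/\alpha}$. So Result 4 applies when the error variances are bounded below.

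For $d=1$ and $k=v=2$, validation over all $\lambda^2\ge(\log n)^qn^{-4}$ thus gives, with high probability,
$$\|\hat g_{\hat\lambda}-g^*\|_V\le\mathrm{OPT}+C(\log n)^2n^{-1/2}\le Cn^{-2/5}.$$

## Example 2: Total variation

On $[0,1]$, let $I(g)=\|g\|_\infty+\mathrm{TV}(g)$ and $v=1$. Uniformly bounded monotone functions have $L_2(Q)$ entropy $O(1/\delta)$, uniformly in $Q$ (van der Vaart and Wellner 1996, Theorem 2.7.5). So A2 holds with $\alpha=1$.

The fits are generally not unique between training points, and the chosen versions need not be continuous in $\lambda$. Even so, for every $P$ and every fixed $\gamma\in[2/3,5/6)$, validation over all $\lambda^2\ge n^{-\gamma}$ has error $\mathrm{OPT}+o(n^{-1/3})$ with high probability.

Under the design and variance conditions of Example 1, the same bumps work. The range then extends to all $\lambda^2\ge(\log n)^q/n$, and the remainder is $C(\log n)^2n^{-1/2}$.
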